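# Who Should Remember? Order-Optimal Memory Assignments for Consensus on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the memory consensus protocol, each agent repeatedly copies a present or past colour of a random neighbour, and all agents use the same distribution to decide how far back to look. We ask how fast consensus can be if each agent may have its own distribution.

We answer this up to universal constants for connected undirected graphs in which no agent has influence above $2/3$, which includes all loopless ones. For $\delta$ at most the smallest influence, the best assignment of memories needs $\Theta(K\log(1/\delta))$ rounds to reach consensus with probability $1-\delta$ from the worst initial history. Here $K$ is an explicit function of influences, hitting times and the spectral gap. On simple graphs with $n$ nodes and for $\delta\le 1/n$, individual memories beat the best common memory by a factor of order at most $n^{3/5}$, and this order is attained.

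## 1 Introduction

A group of robots or processors that must settle on one of several options can do so with very little machinery. In the voter model, every agent adopts the colour of a random neighbour in each round. On a connected non-bipartite network this ends in agreement, and each colour wins with probability equal to the total influence of its initial supporters (Hassin and Peleg 2001). The drawback is that agreement can be slow.

Kohan Marzagão et al. (2021) proposed letting agents copy outdated colours too. They proved that this removes deadlocks and, when the process starts from a single configuration, preserves the winning probabilities. Their simulations show that it can also save time. All their agents remember in the same way, although they note that their framework can accommodate differences between agents.

We ask what such differences are worth: which agents should remember, and for how long? The network stays fixed, as do the probabilities with which agents choose neighbours. Only the age of the copied information may be designed. Memory can then only delay a colour on its way through the network, so one might expect it to do little beyond correcting parity effects. In fact, well-placed delays can save a polynomial factor. We make three contributions.

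1. We determine the optimal high-probability consensus time up to universal constants, on undirected graphs with no influence above $2/3$ (Theorem 1). The lower bound covers memories of any depth, even ones that differ from edge to edge. It is attained by giving the easily reached agents extra memory in proportion to their influence.
2. We show that a warm-up phase keeps the original winning probabilities, up to the permitted error $\delta$, without changing the order of the time bound (Corollary 1).
3. We show that on simple graphs, for $\delta\le1/n$, the largest possible gain over the best common memory is $\Theta(n^{3/5})$ (Theorem 2). In the extremal example, only one agent needs a long memory.

## 2 Background and Main Definitions

We first recall some facts about random walks and then define the protocols to be compared. All constants implicit in $O$, $\Omega$ and $\Theta$ are universal.

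### 2.1 Influence and Hitting Times

Throughout, $G=(V,E)$ is a connected undirected graph on $n\ge2$ nodes, with positive edge weights and possibly loops. It is **simple** if it is unweighted and loopless. Agent $x$ consults $y$ with probability $H(x,y)$, proportional to the weight of $xy$. The stationary distribution $\mu$ of $H$ gives the **influence** of each agent. Its extreme values are $\mu_{\min}$ and $\mu_{\max}$, and $\mu_{\max}\le1/2$ if there are no loops.

For a measure $\nu$ we write $\nu(f)=\sum_x\nu(x)f(x)$. The quantity $c(x,y)=\mu(x)H(x,y)$ is symmetric, and the Dirichlet form is
$$\mathcal E(f)=\tfrac12\sum_{x,y}c(x,y)\,(f(x)-f(y))^2=\mu\big(f\,(I-H)f\big).$$
Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ be the eigenvalues of $H$. The **relaxation time** $t_{\rm rel}=1/(1-\lambda_2)$ is the least constant such that $\operatorname{Var}_\mu f\le t_{\rm rel}\,\mathcal E(f)$ for all $f$.

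Let $F_v(x)$ be the expected time for the $H$-walk from $x$ to hit $v$, with $F_v(v)=0$, and put $h(v)=\mu(F_v)$. The mean return time to $v$ is $1/\mu(v)$, so $(I-H)F_v=1-\mathbf 1_v/\mu(v)$. Hence
$$\mathcal E(F_v)=h(v),\qquad (f(v)-\mu(f))^2\le h(v)\,\mathcal E(f),\qquad 1/\mu(v)\le h(v)+2. \tag{1}$$
The second statement is the Cauchy–Schwarz inequality for $\mathcal E$, and the third follows by taking $f=\mathbf 1_v$. We also use the eigentime identity (Aldous and Fill 2002, Chapter 3):
$$\kappa:=\sum_v\mu(v)h(v)=\sum_{j\ge2}\frac1{1-\lambda_j}. \tag{2}$$

### 2.2 Memory Assignments

**Definition 1 (Memory Assignment).** A memory assignment of finite depth $m\ge0$ specifies, for each ordered pair of neighbours $(x,y)$, the law of a **lag** $D_{xy}\in\{0,\dots,m\}$. Start from a history of colourings $R_{-m},\dots,R_0$. In round $t+1$, each agent $x$ independently picks $y$ with probability $H(x,y)$, draws a fresh copy $i$ of $D_{xy}$, and sets $R_{t+1}(x)=R_{t-i}(y)$. The assignment is **uniform** if all lags have the same law.

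The uniform assignments include the memoryless protocol and all the $m$-memory protocols of Kohan Marzagão et al. (2021). As in that paper, consensus must be stable: all agents agree, and no later change has positive probability.

**Definition 2 (Consensus Time).** Let $\mathcal T$ be the first round of stable consensus. Let $u(t)$ be the maximum of $\Pr(\mathcal T>t)$ over initial histories, for any fixed set of at least two colours. For $0<\delta<1$, put
$$t(\delta)=\inf\{t:u(t)\le\delta\}.$$
Its minimum over all assignments is $t_{\rm opt}(\delta)$, and its minimum over uniform assignments is $t_{\rm unif}(\delta)$.

The next definition involves only the graph.

**Definition 3 (Index and Core).** The **index** of $G$ is the least real number $K\ge t_{\rm rel}$ such that
$$\sum_{v:\;h(v)\le K}\mu(v)^2\ \ge\ \frac1K .$$
The **core** of $G$ is the set $\{v:h(v)\le K\}$.

The minimum exists because the sum is nondecreasing and right-continuous in $K$. Note that $K\ge1$.

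**Example 1.** The centre of a star has $\mu=h=1/2$, so a star has $K\le4$. On a vertex-transitive graph $h\equiv\kappa$, and (1) and (2) give $\kappa\le K\le\kappa+2$. Thus $K$ has order $n$ on a clique, $n\log n$ on a square torus and $n^2$ on a cycle.

## 3 Framework and Theoretical Results for Consensus Times

Our analysis is organised around four questions. This section answers the first three, and Section 4 answers the last.

- **Q1. Who Should Remember:** Which assignments are fast?
- **Q2. Speed Limit:** How fast can any assignment be?
- **Q3. Winning Probabilities:** Must a fast protocol favour particular agents?
- **Q4. Individual vs Uniform Memory:** How much is lost if all agents remember alike?

### 3.1 Lineages on the Memory Graph

We use the memory graph of Kohan Marzagão et al. (2021). Its node $(y,i)$, in layer $i$, carries the colour $\eta_t(y,i)=R_{t-i}(y)$. The process $\eta_t$ is a memoryless consensus process with transition matrix
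$$Q\big((x,0),(y,i)\big)=H(x,y)\Pr(D_{xy}=i),\qquad Q\big((y,i),(y,i-1)\big)=1\quad(i\ge1).$$
We delete the nodes that cannot be reached from layer $0$, since their colours are never read. Then $\mathcal T$ is the first time at which $\eta_t$ is constant. Substitution shows that the stationary distribution of $Q$ is
$$\bar\mu(y,i)=\frac1Z\sum_xc(x,y)\Pr(D_{xy}\ge i),\qquad Z=\sum_{x,y}c(x,y)\,\mathbb E[1+D_{xy}]\ge1 .$$
In particular, $\bar\mu(y,i)\le\bar\mu(y,0)=\mu(y)/Z$.

We need three standard facts. First, the total $\bar\mu$-weight $M_t$ of any given colour is a martingale. Second, tracing a colour backwards through the copying events gives a $Q$-walk, called its **lineage**. Two lineages behave as independent walks until they **meet**, by which we mean that they occupy the same node of layer $0$. Afterwards they move together. Third, the Markov property gives
$$u(s+t)\le u(s)\,u(t). \tag{3}$$

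### 3.2 A Fast Assignment

The idea behind our answer to Q1 is as follows. A lineage may visit an influential agent in short, widely separated bursts. Two lineages then rarely overlap there, and when they do, they get many more chances to meet than they need. Long lags spread these visits out. This is affordable at agents that are easy to reach, provided the overall mean lag stays bounded.

For $\sigma:V\to[2,\infty)$, the **geometric assignment** of depth $m$ gives agent $x$ the lag $\min(D_x,m)$, whichever neighbour it picks. Here $1+D_x$ is geometric on $\{1,2,\dots\}$ with mean $\sigma(x)$.

**Proposition 1.** Let $L\ge\max(1,t_{\rm rel})$, and let $A\subseteq\{v:h(v)\le L\}$ be nonempty. Suppose that
$$\sigma=2\text{ outside }A,\qquad 2\le\sigma(v)\le7L\mu(v)\text{ on }A,\qquad z:=\mu(\sigma)\le3 .$$
Put $\pi(x)=\mu(x)\sigma(x)/z$ and $\Lambda=L/\pi(A)$. For some depth $m=O(\sqrt L\log(\Lambda/\mu_{\min}))$, the geometric assignment satisfies
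$$t(\delta)=O\Big(\Lambda\log\frac1{\delta\mu_{\min}}\Big)\qquad\text{for all }0<\delta<1 .$$

*Proof.* We leave the lags untruncated until Step 4. Say that a walk *lands* at $x$ when it is at $(x,0)$. Geometric variables are memoryless, so the place of the most recent landing is a Markov chain. In state $x$, with probability $1/\sigma(x)$ a new landing occurs at a node drawn from $H(x,\cdot)$, and otherwise nothing happens. The transition matrix
$$W=I+\operatorname{diag}(1/\sigma)(H-I)$$
is reversible with respect to $\pi$ and has Dirichlet form $\mathcal E/z$. Its eigenvalues are nonnegative because $\sigma\ge2$.

*Step 1: spectral estimates.* The measure $z\pi$ is $2\mu$ plus a measure of mass $z-2$ on $A$. If $\mu(f)=0$, then (1) gives
$$\pi(f^2)\le L\,\mathcal E(f),\qquad |\pi(f)|\le\tfrac13\sqrt{L\,\mathcal E(f)} .$$
So $W$ has relaxation time at most $3L$. For $w\in A$ we also have $f(w)^2\le L\mathcal E(f)$ and
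$$(Hf(w)-f(w))^2\le\mathcal E(f)/\mu(w)\le3L\,\mathcal E(f).$$
Since $(\frac13+1+\sqrt3)^2<10$, it follows that
$$(Hf(w)-\pi(f))^2\le30L\,\mathcal E(f)/z. \tag{4}$$
Adding a constant to $f$ changes neither side, so (4) holds for all $f$.

Let $q^w_j$ be the density of $H(w,\cdot)W^j$ with respect to $\pi$. Let $f_2,\dots,f_n$ be orthonormal mean-zero eigenfunctions of $W$ in $L^2(\pi)$, with eigenvalues $\theta_k\in[0,1)$, and put $b_k=Hf_k(w)$. Then
$$\sum_{j\ge0}\pi\big((q_j^w-1)^2\big)=\sum_k\frac{b_k^2}{1-\theta_k^2}\le\sum_k\frac{b_k^2}{1-\theta_k}\le30L. \tag{5}$$
The last inequality is (4) applied to $f=\sum_kb_kf_k/(1-\theta_k)$.

*Step 2: meeting from stationarity.* A chain started from $\pi$ lands at $w$ in any given round with probability $\mu(w)/z$. By reversibility, a chain started from $v$ lands at $w$ in round $j+1$ with probability
$$\sum_xW^j(v,x)\frac{H(x,w)}{\sigma(x)}=\frac{\mu(w)}z\,q_j^w(v).$$
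Run two independent chains from $\pi$ for $T=\lceil\Lambda\rceil$ rounds. Give each simultaneous landing at $w\in A$ the weight
$$z^2\pi(w)/\mu(w)^2=z\sigma(w)/\mu(w)\le21L,$$
and let $N$ be the total weight. Then $\mathbb EN=T\pi(A)\ge L$. Using $q^2\le2+2(q-1)^2$ and (5),
$$\begin{aligned}\mathbb EN^2&\le21L\,\mathbb EN+2T\sum_{v,w\in A}\pi(v)\pi(w)\sum_{j<T}q^w_j(v)^2\\&\le21L\,\mathbb EN+2T\pi(A)\big(2T\pi(A)+60L\big)\ \le\ 145\,(\mathbb EN)^2 .\end{aligned}$$
So the walks meet within $T$ rounds with probability at least $1/145$.

*Step 3: exponential decay.* Let $J$ be the transition matrix of the pair of chains, killed when both land at the same agent in the same round. Entrywise, $0\le J\le W\otimes W$. We work in $L^2(\pi\otimes\pi)$ and write $\Pi$ for the projection onto constants. By Step 2,
$$\|J^T\Pi\|=\|J^T1\|\le\sqrt{1-1/145}\le1-1/290 .$$
For $r=\lceil20L\rceil$, Step 1 gives $\|(W\otimes W)^r-\Pi\|\le e^{-20/3}<1/600$. Hence
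$$\|J^{T+r}\|\le\|J^T(W\otimes W)^r\|\le1-1/600 .$$
Now $T+r=O(\Lambda)$ and $\pi\ge2\mu_{\min}/3$. So, from any pair of states, the probability of not meeting in $t$ rounds is $O(\mu_{\min}^{-1})\,e^{-\Omega(t/\Lambda)}$.

*Step 4: truncation and consensus.* On $A$ we have $\sigma^2\le7L\mu\sigma\le21L$, so $\sigma\le5\sqrt L$ everywhere. Two walks started anywhere in the memory graph have both landed by time $m$. Coupling truncated and untruncated lags, the probability that they have not met by time $m+t$ is at most
$$\epsilon=O(\mu_{\min}^{-1})\,e^{-\Omega(t/\Lambda)}+2(m+t)\,e^{-m/(5\sqrt L)} .$$

Now trace all lineages back for $m+1$ steps. The position of each is determined by the last choice it used at a node of layer $0$. A choice of agent $x$ that is followed by $j$ further steps can be the last one only if its lag is at least $j$. The expected number of distinct positions is therefore at most $\sum_x\sigma(x)\le3/\mu_{\min}$. A union bound over these positions gives
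$$u(2m+1+t)\le3\epsilon/\mu_{\min}.$$
This is at most $\mu_{\min}$ for suitable $t=O(\Lambda\log(1/\mu_{\min}))$ and $m=O(\sqrt L\log(\Lambda/\mu_{\min}))$. Since $L\le\Lambda$ and $\mu_{\min}\le1/2$, we also have $m=O(\Lambda\log(1/\mu_{\min}))$. The result follows from (3). ∎

### 3.3 The Optimal Consensus Time

We turn to Q2. Fix any assignment and an integer $T\ge1$. Let $\beta(T)$ be the probability that two independent $Q$-walks started from $\bar\mu$ meet at one of the times $0,\dots,T-1$.

The memory graph is generally not reversible, so the usual spectral lower bounds do not apply to it. We replace them by three propositions. The first turns a single bound on $\beta(T)$ into a bound on the whole tail of $\mathcal T$.

**Proposition 2.** Suppose $\beta(T)\le10^{-4}$. From any red–blue history in which red has weight $M_0\in[0.4,0.6]$, we have $\Pr(\mathcal T>kT)\ge4^{-k}$ for all integers $k\ge0$. Moreover, $u(t)\ge4^{-t/T}$ for all $t$.

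*Proof.* Put $\varepsilon=10^{-4}$. The quantity $\mathbb EM_T^2$ is the probability that two lineages, started independently from $\bar\mu$, both end at red nodes. Comparing them with independent walks gives $\mathbb EM_T^2\le M_0^2+\varepsilon$. Therefore
$$\Pr(|M_T-M_0|>0.1)\le100\varepsilon .$$

Let $b=\sum_x\bar\mu(x,0)^2$, so that $b\le\beta(T)\le\varepsilon$. Given the past, $\Delta_t=M_{t+1}-M_t$ is a sum of independent centred Bernoulli variables with coefficients $\bar\mu(x,0)$. Its conditional variance $v_t$ is at most $b/4$, and its conditional fourth moment is at most $bv_t+3v_t^2\le2bv_t$. Since $\sum_t\mathbb Ev_t\le1/4$,
$$\Pr\big(|\Delta_t|>0.2\text{ for some }t\big)\le625\cdot2\varepsilon/4\le313\varepsilon .$$

Call a run a *failure* if $\mathcal T<\infty$ and $M_t\notin[0.4,0.6]$ for all $t\ge T$. Outside the two events just bounded, a failure can happen in only two ways. Either $M_T\in[0.3,0.4)$ and $M$ ends at $0$, or $M_T\in(0.6,0.7]$ and $M$ ends at $1$. By the martingale property, these have total probability at most $0.7$. So failure has probability at most $0.7+413\varepsilon<3/4$.

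If the run does not fail, then either $\mathcal T=\infty$ or $M$ is in $[0.4,0.6]$ at some time $t\ge T$. The first claim follows by induction on $k$ and the strong Markov property. A suitable initial history exists because every node has weight at most $\sqrt b\le0.01$. Finally, (3) gives $u(t)^T\ge u(tT)\ge4^{-t}$. ∎

To bound $\beta(T)$, we discard walks that are too deep in memory to land before time $T$. Define
$$\ell(x,y)=\mathbb E\min(1+D_{xy},T),\qquad \nu(y)=\sum_xc(x,y)\,\ell(x,y)=Z\sum_{i<T}\bar\mu(y,i).$$
Then $\nu\ge\mu$ and $\nu(V)\le Z$. The next bound adapts the potential-function method of Coppersmith, Tetali and Winkler (1993).

**Proposition 3.** Let $\Phi:V\times V\to[0,\infty)$ be symmetric, and put
$$\Gamma(x,y)=\Big(\sum_{x'}H(x,x')\Phi(x',y)-\Phi(x,y)\Big)_+ .$$
The probability that two independent stationary $Q$-walks meet before time $T$ at some agent $w$ with $\Phi(w,w)\ge1$ is at most
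$$\frac1{Z^2}\sum_{x,y}\nu(y)\big[\nu(x)\Phi(x,y)+2T\mu(x)\Gamma(x,y)\big].$$

*Proof.* Move the walks alternately, through the pairs
$$(X_0,Y_0),\ (X_1,Y_0),\ (X_1,Y_1),\ \dots,\ (X_{T-1},Y_{T-1}).$$
Each pair has law $\bar\mu\otimes\bar\mu$. When $X_s=(x,i)$ and $Y_t=(y,j)$, set
$$\Psi=\Phi(x,y)\,\mathbf 1\{s+i<T\}\,\mathbf 1\{t+j<T\}.$$
Initially $\mathbb E\Psi=Z^{-2}\sum_{x,y}\nu(x)\nu(y)\Phi(x,y)$. A move of $X$ from a layer $i>0$ leaves $\Psi$ unchanged. A move from layer $0$ increases it, in conditional expectation, by at most $\Gamma(x,y)\mathbf 1\{j<T\}$. So the positive part of the drift has mean at most $Z^{-2}\sum_{x,y}\mu(x)\nu(y)\Gamma(x,y)$. The same holds for moves of $Y$, and there are fewer than $2T$ moves. Stop when $\Psi\ge1$ and apply Markov's inequality. ∎

Delays can create bottlenecks that are absent from $G$. The third proposition says that any such bottleneck already forces slow consensus.

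**Proposition 4.** At least one of the following holds.

(i) $u(t)\ge e^{-2t/T}$ for all $t$.

(ii) For every $f:V\to\mathbb R$ there is $a\in\mathbb R$ with $\nu\big((f-a)^2\big)\le8T\,\mathcal E(f)$.

*Proof.* Let $\hat H(x,y)=H(x,y)\,\mathbb Ee^{(1+D_{xy})/T}$. Call a nonempty set $S\subseteq V$ *slow* if the submatrix $\hat H_S$ has spectral radius at least $1$. The set $V$ is slow.

If $S$ is slow, the Perron–Frobenius theorem gives a nonzero $\psi\ge0$, supported on $S$, with $\hat H\psi\ge\psi$. Then $\bar\psi(x,i)=e^{i/T}\psi(x)$ satisfies $Q\bar\psi\ge e^{-1/T}\bar\psi$ and vanishes outside the copies of $S$. A walk started at a maximiser of $\bar\psi$ therefore stays among those copies for $t$ steps with probability at least $e^{-t/T}$. If there are two disjoint slow sets, give their copies different colours. Following one lineage in each proves (i).

Suppose instead that no two slow sets are disjoint. Given $f$, let $a$ be its smallest value for which $\{f>a\}$ is not slow. Then $\{f\ge a\}$ is slow, so $\{f<a\}$ is not. We have
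$$\mathcal E((f-a)_+)+\mathcal E((f-a)_-)\le\mathcal E(f).$$
So it suffices to prove $\nu(\varphi^2)\le8T\mathcal E(\varphi)$ for $\varphi\ge0$ supported on a set $S$ that is not slow.

The vector $\chi=\sum_{k\ge0}\hat H_S^k1$ is finite and positive on $S$, and $\hat H_S\chi\le\chi$. By Cauchy–Schwarz,
$$\sum_{x,y\in S}\sqrt{\mu(x)\hat H(x,y)\,\mu(y)\hat H(y,x)}\;\varphi(x)\varphi(y)\le\sum_{x,y\in S}\mu(x)\hat H(x,y)\frac{\chi(y)}{\chi(x)}\varphi(x)^2\le\mu(\varphi^2).$$
This step is the geometric symmetrisation bound (see Schwenk 1986). Since $\ell\le T$, the square root is at least
$$c(x,y)\sqrt{1+\ell(x,y)/T}\ \ge\ c(x,y)\Big(1+\frac{\ell(x,y)}{3T}\Big).$$
Rearranging gives
$$\sum_{x,y}c(x,y)\,\ell(x,y)\,\varphi(x)\varphi(y)\le3T\,\mathcal E(\varphi).$$
Finally, multiply $\varphi(y)^2\le2\varphi(x)\varphi(y)+(\varphi(x)-\varphi(y))^2$ by $c(x,y)\ell(x,y)$ and sum. This yields $\nu(\varphi^2)\le6T\mathcal E(\varphi)+2T\mathcal E(\varphi)$. ∎

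We can now answer Q1 and Q2 together.

**Theorem 1.** Let $G$ be a connected undirected graph with index $K$ and core $A$.

(a) Put
$$\sigma(v)=2+\frac{\mu(v)}{\sum_{w\in A}\mu(w)^2}\quad\text{for }v\in A,\qquad\sigma(v)=2\quad\text{otherwise}.$$
For some depth $m=O(\sqrt K\log(K/\mu_{\min}))$, this geometric assignment has $t(\delta)=O\big(K\log\frac1{\delta\mu_{\min}}\big)$ for all $0<\delta<1$.

(b) If $\mu_{\max}\le2/3$, every memory assignment has $t(\delta)=\Omega(K\log(1/\delta))$ for all $0<\delta<1$.

Consequently,
$$t_{\rm opt}(\delta)=\Theta\big(K\log(1/\delta)\big)$$
whenever $\mu_{\max}\le2/3$ and $\delta\le\mu_{\min}$. The same holds for all simple graphs when $\delta\le1/n$.

*Proof.* (a) Apply Proposition 1 with $L=K$. On $A$, (1) gives $2\le6K\mu(v)$, so Definition 3 gives $\sigma(v)\le7K\mu(v)$. Also $z=3$ and $\pi(A)\ge1/3$, so $\Lambda\le3K$.

(b) First suppose $K\ge10^7$, and let $T=\lfloor10^{-7}K\rfloor$. It suffices to show that $u(t)\ge e^{-2t/T}$ for all $t$. We may therefore assume alternative (ii) of Proposition 4. By Proposition 2, we then need only prove $\beta(T)\le10^{-4}$.

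Since $\nu\ge\mu$, (ii) implies $t_{\rm rel}\le8T<K/2$. The minimality of $K$ now gives
$$\sum_{w:\,h(w)\le K/2}\mu(w)^2<2/K .$$
By a union bound, meetings at these agents contribute at most $2T/K$ to $\beta(T)$.

For the remaining agents, consider the positive definite form
$$\mathcal E_T(f)=\mathcal E(f)+\nu(f^2)/T .$$
Let $g$ be the inverse of its matrix $\operatorname{diag}(\mu+\nu/T)-c$. Then $g$ is symmetric, and its Neumann series shows that it is nonnegative. Its definition gives
$$\sum_yg(x,y)\nu(y)=T,\qquad \mu(x)\Big(\sum_{x'}H(x,x')g(x',y)-g(x,y)\Big)\le\frac{\nu(x)g(x,y)}T. \tag{6}$$

Suppose $h(w)>K/2$. Take $a$ from (ii) for $f=F_w$, and put $\varphi=a-F_w$. By (1), $\mathcal E_T(\varphi)\le9h(w)$. Also
$$(a-h(w))^2\le\mu(\varphi^2)\le8T\,h(w)\le h(w)^2/4,$$
so $\varphi(w)=a\ge h(w)/2$. Cauchy–Schwarz for $\mathcal E_T$ now yields
$$g(w,w)\ \ge\ \frac{\varphi(w)^2}{\mathcal E_T(\varphi)}\ \ge\ \frac{h(w)}{36}\ \ge\ \frac K{72}.$$
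Apply Proposition 3 with $\Phi=72g/K$. By (6), meetings at these agents contribute at most
$$\frac{72}{K}\cdot\frac{3T\,\nu(V)}{Z^2}\le\frac{216\,T}K .$$
Thus $\beta(T)\le218\,T/K<10^{-4}$, as required.

Now suppose $K<10^7$. Let $p_\xi$ be the probability, given $\eta_t$, that node $\xi$ of the memory graph is red in the next round. Then $\sum_\xi\bar\mu(\xi)p_\xi=M_t$, and concavity gives
$$\operatorname{Var}(M_{t+1}\mid\eta_t)=\sum_\xi\bar\mu(\xi)^2p_\xi(1-p_\xi)\le\tfrac23M_t(1-M_t).$$
Hence $u(t)\ge\mathbb E[M_t(1-M_t)]\ge3^{-t}M_0(1-M_0)$. Choose a history with $0<M_0<1$. By (3), $u(t)\ge u(kt)^{1/k}$, and letting $k\to\infty$ gives $u(t)\ge3^{-t}$. This proves (b).

For the final assertions, note that simple graphs have $\mu_{\min}\ge n^{-2}$ and $\mu_{\max}\le1/2$. So $\log\frac1{\delta\mu_{\min}}\le3\log\frac1\delta$ in both stated ranges. ∎

Under the same assumption $\mu_{\max}\le2/3$, these tail bounds place the optimal worst-case *expected* consensus time between $\Omega(K)$ and $O(K\log(1/\mu_{\min}))$.

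### 3.4 Keeping the Winning Probabilities

Unequal memories shift influence between agents. The following answer to Q3 corrects this by letting the colours spread before the long memories are used.

**Corollary 1.** Let $0<\delta<1$, and let the initial history repeat a single colouring $R_0$. Run the uniform protocol with lags $0$ and $1$ equally likely for a suitable $O\big(K\log\frac1{\delta\mu_{\min}}\big)$ rounds, recording the states. Then switch to the assignment of Theorem 1(a). With probability at least $1-\delta$, consensus is reached within $O\big(K\log\frac1{\delta\mu_{\min}}\big)$ rounds in total. Each colour wins with probability within $\delta$ of its $\mu$-weight in $R_0$.

*Proof.* Let red have weight $\alpha$ in $R_0$, and put $e_t(x)=\Pr(R_t(x)\text{ is red})-\alpha$. During the warm-up,
$$e_{t+1}=\tfrac12H(e_t+e_{t-1}),\qquad e_{-1}=e_0,\qquad\mu(e_0)=0 .$$
Let $a_t$ be the coefficient of $e_t$ on an eigenfunction of $H$ with eigenvalue $\lambda<1$. The sequence $b_t=\max(|a_t|,|a_{t-1}|)$ is nonincreasing. If $\lambda\ge0$, then $|a_{t+2}|\le\lambda b_t$. If $\lambda<0$, then
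$$|a_{t+2}|=\tfrac{|\lambda|}2\,\big|(1+\tfrac\lambda2)a_t+\tfrac\lambda2a_{t-1}\big|\le b_t/2 .$$
In both cases $b_{t+3}\le(1-\frac1{2K})b_t$. Therefore
$$|e_t(x)|\le\mu_{\min}^{-1/2}\big(1-\tfrac1{2K}\big)^{\lfloor t/3\rfloor}.$$
Continue the warm-up for $m$ rounds after this bound falls below $\delta$. At the switch, every node of the new memory graph is red with probability within $\delta$ of $\alpha$. Since $M_t$ is a martingale and consensus is almost sure, red's winning probability is the $\bar\mu$-average of these probabilities. The time bound follows from Theorem 1(a) and $m=O(K\log(1/\mu_{\min}))$. ∎

## 4 Analysis of the Gain over Uniform Memory

It remains to answer Q4. The uniform protocol in this comparison may have any depth, and may be tuned to the graph and to $\delta$.

**Theorem 2.** For $0<\delta\le1/n$, the maximum of $t_{\rm unif}(\delta)/t_{\rm opt}(\delta)$ over connected simple graphs on $n$ nodes is $\Theta(n^{3/5})$.

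*Proof. Upper bound.* We apply Proposition 1 twice, with $\sigma\equiv2$ and $A=\{h\le L\}$. This assignment is uniform, it has $\pi=\mu$, and the condition on $\sigma$ follows from (1).

For $L=K$ we have $\mu(A)^2\ge\sum_{v\in A}\mu(v)^2\ge1/K$, so $\Lambda\le K^{3/2}$.

The choice $L=2\kappa$ is admissible because $\kappa\ge t_{\rm rel}\ge1/2$. Markov's inequality gives $\mu(A)\ge1/2$, so $\Lambda\le4\kappa$. By Lyons and Oveis Gharan (2018, Theorem 1.1), every connected simple graph satisfies $1-\lambda_j\ge(j-1)^3/(20n)^3$. Together with (2) and $t_{\rm rel}\le K$, this gives
$$\kappa\le\int_0^\infty\min\big(K,(20n/x)^3\big)\,dx=30\,nK^{2/3}.$$
By Theorem 1, the ratio is therefore of order at most
$$\min\big(K^{1/2},\,nK^{-1/3}\big)\le\big(K^{1/2}\big)^{2/5}\big(nK^{-1/3}\big)^{3/5}=n^{3/5}.$$

*Lower bound.* The ratio is always at least $1$, so we may take $n$ large. Join a *hub* $o$ to $\Theta(k^4)$ leaves and to $k$ *relays*. Attach $k^2$ *lollipops* to each relay. A lollipop is a path of $k^2$ edges that starts at the relay and ends at a node of its own clique on $k^2$ nodes. The lollipops contain $2k^5-k^3$ nodes other than relays, so adjusting the number of leaves realises every large $n$, with $k=\Theta(n^{1/5})$. We have $|E|=\Theta(k^7)$ and $\mu(o)=\Theta(k^{-3})$.

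The commute time between two nodes is at most twice the number of edges times their distance. Applied inside a lollipop, this shows that the walk reaches the relay in $O(k^6)$ expected steps. Applied to a relay's branch together with $o$, it shows that the walk then reaches $o$ in a further $O(k^6)$ steps. So $\max_xF_o(x)=O(k^6)$.

Let $H'$ be $H$ with the row and column of $o$ deleted. The row sums of $(I-H')^{-1}$ are the values $F_o(x)$, and eigenvalue interlacing gives $t_{\rm rel}\le\max_xF_o(x)$. Since $\mu(o)^{-2}=O(k^6)$ too, we obtain $K=O(k^6)$. Hence
$$t_{\rm opt}(\delta)=O\big(k^6\log(1/\delta)\big).$$

Now fix any uniform assignment. Here $\nu$ is a multiple of $\mu$, so $\nu\le Z\mu$. Let $\mathcal R$ be a family of nonnegative functions on $V$ with $\sum_{r\in\mathcal R}r^2\ge1$ everywhere. Proposition 3 with $\Phi(x,y)=\sum_rr(x)r(y)$ gives
$$\beta(T)\le\sum_{r\in\mathcal R}\mu(r)\Big[\mu(r)+2T\,\mu\big((Hr-r)_+\big)\Big].$$
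We use three kinds of function.

- **The indicator of the hub and its leaves.** It has $\mu(r)=O(k^{-3})$ and $\mu((Hr-r)_+)=k/(2|E|)=O(k^{-6})$.
- **The indicator of each relay and each inner path node $v$.** It has $\mu((Hr-r)_+)\le\mu(v)$. Over these nodes, $\sum_v\mu(v)^2=O(k^5/k^{14})=O(k^{-9})$.
- **A ramp on each of the $k^3$ lollipops.** It equals $i/k^2$ at distance $i$ along the path, $1$ on the clique and $0$ elsewhere. It has $\mu(r)\le k^{-3}$. The function $Hr-r$ is positive only at the relay, and $\mu((Hr-r)_+)=1/(2|E|k^2)=O(k^{-9})$.

Summing gives $\beta(T)=O(k^{-3}+Tk^{-9})$. For large $k$, Proposition 2 applies with some $T=\Theta(k^9)$. Thus $t_{\rm unif}(\delta)=\Omega(k^9\log(1/\delta))$, and the ratio is $\Omega(k^3)=\Omega(n^{3/5})$. ∎

**Example 2.** The separation does not depend on an adversarial history. On the graph just constructed, start from a single red–blue colouring in which red has influence between $0.4$ and $0.6$. Under a uniform protocol this influence equals $M_0$, so Proposition 2 gives $\mathbb E\mathcal T=\Omega(n^{9/5})$.

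Now apply Proposition 1 with $A=\{o\}$, a sufficiently large $L=\Theta(k^6)$ and $\sigma(o)=2+1/\mu(o)$. The hub has mean lag $O(n^{3/5})$, every other agent has mean lag at most $1$, and $\mathbb E\mathcal T=O(n^{6/5}\log n)$.

**Example 3.** On a simple vertex-transitive graph we have $\kappa\le K$. The choice $L=2\kappa$ above then shows that a uniform protocol is optimal up to a constant factor for $\delta\le1/n$. Cliques, cycles and tori therefore cannot exhibit the gain in Theorem 2.

## 5 Related Work

The protocol, the memory graph and the winning probabilities under uniform memory are due to Kohan Marzagão et al. (2021), whose study of consensus times is experimental. On a complete graph with loops, the uniform protocol corresponds to the seed bank model of Kaj, Krone and Lascoux (2001). The martingale and lineage descriptions in Section 3.1 are classical (Hassin and Peleg 2001; Cooper and Rivera 2016).

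For the lazy memoryless model on simple graphs, Cooper et al. (2013) bound the expected coalescence time by $O(t_{\rm rel}(\log^4n+1/\sum_v\mu(v)^2))$. Oliveira and Peres (2019) bound it by a constant times the maximum hitting time. Kanade, Mallmann-Trenn and Sauerwald (2019) compare it with the meeting time. The closest precursor of Proposition 1 is Aldous (1991), who bounds meeting times of reversible chains by a harmonic mean of truncated hitting times. Our case $\sigma\equiv2$ is an analogue of that bound. These results concern a given dynamics, whereas Theorem 1 gives matching bounds for the optimum over all assignments of lags.

Masuda, Gibert and Redner (2010) study voters with unequal update rates. Stark, Tessone and Schweitzer (2008) observed that inertia which grows with the age of an opinion can accelerate consensus. In our setting every agent updates in every round, and lags are independent of the colours. Optimal memory has also been studied for linear averaging (Sarlette 2014; Wang et al. 2026), where agents combine real numbers rather than copy colours.

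## 6 Conclusions and Future Work

On undirected graphs without a dominant agent, the index $K$ determines the best high-probability consensus time that memory can deliver. An order-optimal design gives the core extra memory in proportion to influence. On simple graphs, this can beat every uniform protocol by a factor of order $n^{3/5}$, and by no more.

Three problems remain. For the expected consensus time, our bounds differ by a logarithmic factor. Both bounds use the reversibility of $H$, so directed networks need a different argument. Finally, our assignment is computed from the whole graph, and we do not know whether agents can learn suitable lags locally while the process runs.
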